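\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{condition*}{Improvement Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\re}{Re}

\title{Group Retention without Demographics or Known Dynamics:\\ the Optimal Rate of Learning Fair Decisions from User Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that serves a group badly drives its members away, and retraining on those who remain can widen the gap. We study how to prevent this when the decision maker knows neither the groups nor how their members react to decisions. We show that it is enough to record how many times each user comes back. Call a group $c$-underserved if its expected lifetime in the system is at most $1/c$ of the best level that can be guaranteed to all groups at once. We give a gradient method, which weights each user by a function of her lifetime, under which the expected number of arrivals to $c$-underserved groups in $T$ steps is $\widetilde O(T^{1-\arccos(1/c)/\pi})$. The bound holds for all $c>1$ simultaneously and does not depend on the number of groups. We prove that the exponent is optimal for every $c$. Likewise, $\widetilde\Theta(\alpha^{-\pi/\arccos(1/c)})$ users are necessary and sufficient to protect every group of share at least $\alpha$. The same weights find a decision that approximately sustains group representation at nearly the globally minimal cost, with no model of the participation dynamics.
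\end{abstract}

\section{Introduction}
The people on whom a deployed model is trained are often the people who chose to keep using it. Consider a translation service that handles one dialect poorly. Speakers of that dialect give up sooner, so they supply less of the next training set, and the next model has even less reason to serve them. Hashimoto et al.\ \cite{hashimoto} showed that repeated loss minimization can amplify disparity in this way. Zhang et al.\ \cite{zhang} showed that imposing statistical parity or equal opportunity at every step need not stop it, because the quantity being equalized may differ from the one that makes users leave.

Each of these papers leaves a basic problem open. In \cite{zhang}, a criterion that sustains representation is derived from a given model of the dynamics, and the case without such a model is left for future work. In \cite{hashimoto}, the goal is to minimize the worst group's risk when the groups are unobserved. The proposed method, distributionally robust optimization (DRO), minimizes an upper bound on that risk, and the bound can be loose however much data is available. For the 0-1 loss it is a monotone function of the average loss \cite{hu}. The translation service faces both problems at once: it does not know who speaks which dialect, nor how much each kind of error matters to them.

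In this paper we solve both problems together in the retention model of \cite{hashimoto,zhang}. The only extra information we use is whether a visit comes from a returning user. One lifetime cannot reveal a user's group, since its standard deviation is comparable to its mean. We instead give each user a \emph{signed} weight that depends on her lifetime. The weights nearly cancel within every well served group and add up to a large positive number within every badly served one. A weighted gradient step therefore helps the right groups without identifying any of their members. This leads to three results.
\begin{itemize}
\item The method approaches the true max-min optimum, that of a decision maker who knows the groups and the dynamics. The share of arrivals that miss it by a factor $c$ decays like $T^{-\arccos(1/c)/\pi}$, up to logarithms (Theorem \ref{thm:upper}).
\item No algorithm has a better exponent, for any $c$ (Theorem \ref{thm:lower}).
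\item A batch version minimizes a convex cost subject to sustaining group representation, to any prescribed accuracy, and deploys only polylogarithmically many models (Theorem \ref{thm:batch}).
\end{itemize}
The results cover retention that depends on the loss through unknown group-specific monotone functions. For randomized decisions they also cover departure probabilities that are arbitrary unknown functions of the group, the data and the decision.

Besides \cite{hashimoto,zhang}, the most relevant studies are \cite{raab,yin}. The method of \cite{raab} reaches a locally optimal fair policy given first-order information, and \cite{yin} learns unknown dynamics under a linear Markov decision process assumption. Both observe the groups. Our technique builds on the use of bounded analytic functions in population recovery \cite{moitra,psw}, and a closely related exponent appears in the extrapolation of completely monotone functions \cite{brown}. Appendix \ref{app:related} gives a fuller comparison.

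Section \ref{sec:problem} sets up the model. Section \ref{sec:analysis} presents the rate, the algorithm, the dynamics it covers and the consequences for representation. Section \ref{sec:conclusion} concludes. The appendices contain a notation table and every proof.

\section{Problem Formulation}\label{sec:problem}
There are groups $G_1,\dots,G_K$ and a compact convex set of decisions $\Theta\subset\mathbb R^d$ of Euclidean diameter at most $D$. The system starts empty. At each time $t$ the decision maker chooses $\theta(t)\in\Theta$, and then $\beta\ge1$ new users arrive. Each belongs to $G_k$ with probability $p_k>0$, independently. We call $p_k$ the \emph{share} of $G_k$. Every user in the system makes one visit, and a user from $G_k$ returns at time $t+1$ with probability $r_k(\theta(t))$. Otherwise she leaves for good. Visits are independent given the groups and the decisions. With $\beta_k=\beta p_k$, the number $N_k(t)$ of users from $G_k$ follows the dynamics of \cite{hashimoto,zhang}:
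\begin{equation}\label{eq:dynamic}
\E[N_k(t+1)\mid N_k(t),\theta(t)]=N_k(t)\,r_k(\theta(t))+\beta_k .
\end{equation}

If $\theta$ is held fixed, the number $S$ of times that a user from $G_k$ returns is geometric, with $\Pr(S\ge s)=r_k(\theta)^s$. Her expected lifetime is
\[
m_k(\theta)=\E[S+1]=\frac1{1-r_k(\theta)},
\]
and the expected size of $G_k$ tends to $\beta_km_k(\theta)$. We assume that each $m_k$ is continuous and bounded by a known constant $H$. The decision maker sees the data of each visit and recognizes returning users. It does not see group labels, and it does not know $K$, $p_k$ or $r_k$.

The best lifetime that can be guaranteed to all groups at once is
\[
m^*=\max_{\theta\in\Theta}\min_k m_k(\theta).
\]
Let $\theta^*$ attain it. For $c>1$, we say that $G_k$ is \emph{$c$-underserved} by $\theta$ if $m_k(\theta)\le m^*/c$. We measure the harm done over $T$ steps, including all harm done while learning, by
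\[
U_T(c)=\sum_{t=1}^T\sum_{k=1}^Kp_k\,\mathbf 1\big(m_k(\theta(t))\le m^*/c\big).
\]
Thus $\beta\,\E U_T(c)$ is the expected number of users who arrive while their group is $c$-underserved.

\section{Analysis of Group Retention with Unknown Groups and Dynamics}\label{sec:analysis}
We need one condition linking decisions to retention. It asks that a user's record point, on average, in a direction that matters to her group.

\begin{condition*}
There is a known constant $B\ge1$ with the following property. If a user from $G_k$ is served by $\theta$ from arrival to departure, the decision maker can compute from her record a vector $g$ with $\|g\|\le1$. Given $k$ and $\theta$, this vector is independent of $S$. Its mean $g_k(\theta)$ satisfies, for all $\theta'\in\Theta$,
\begin{equation}\label{eq:improve}
\frac BD\ip{g_k(\theta)}{\theta-\theta'}\ge1-\frac{m_k(\theta)}{m_k(\theta')}\qquad\text{whenever }m_k(\theta)<m_k(\theta').
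\end{equation}
The condition is \emph{two-sided} if in addition
\begin{equation}\label{eq:improve2}
\frac BD\ip{g_k(\theta)}{\theta'-\theta}\ge1-\frac{m_k(\theta')}{m_k(\theta)}\qquad\text{whenever }m_k(\theta)>m_k(\theta').
\end{equation}
\end{condition*}

When departure is driven by a convex loss, $g$ is just a rescaled gradient of that loss (Section \ref{subsec:dynamic}). The condition gives no indication of which groups need help. All our rates are expressed through
\[
\gamma(c)=\frac{\arccos(1/c)}{\pi}\in\Big(0,\frac12\Big).
\]

\begin{theorem}\label{thm:upper}
[Max-min retention without demographics or dynamics] Suppose the improvement condition holds. Let $T\ge9$ and $\ell=\lceil\ln T\rceil$. The algorithm \texttt{LifeWeight} of Section \ref{subsec:oneuser} satisfies, for every $c>1$,
\[
\E\,U_T(c)\le 90\,BH(1+\ln H)\,\ell^5\;T^{1-\gamma(c)} .
\]
\end{theorem}

The algorithm does not take $c$ as an input. The bound involves neither $K$ nor the shares, so the groups may be as fine as individual types of user. The next theorem shows that this one algorithm has the best exponent for every $c$.

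\begin{theorem}\label{thm:lower}
[The exponent is optimal] Let $1<c<c'$, let $J\ge c'(c'+3)/(c'-c)$ be an integer, and let $\Theta$ be the probability simplex in $\mathbb R^J$. Consider any procedure that observes $n\ge1$ new users, serves each of their visits with any decision it likes, and outputs $\widehat\theta\in\Theta$. There is an instance satisfying the improvement condition, with $B=\sqrt2c'$ and $H=c'J^2$, in which some group $G_k$ has
\[
p_k=\frac{(32nJ^3)^{-\gamma(c')}}{8J}\qquad\text{and}\qquad\Pr\big(m_k(\widehat\theta)\le m^*/c\big)\ge\frac14,
\]
and every other group has share at least $1/(17J^3\ln(32nJ^3))$. Consequently, for $\beta=1$, every algorithm has $\E\,U_T(c)\ge T^{1-\gamma(c')}/(100J^3)$ on some instance with these values of $B$ and $H$.
\end{theorem}

Taking $c'$ close to $c$ and $J$ constant rules out every bound of the form $C(B,H,c)\,T^{1-\gamma'}$ with $\gamma'>\gamma(c)$. Taking $J=\lceil\ln T\rceil$ and $c'=c+O(1/J)$ makes the two theorems agree up to a power of $\ln T$. Table \ref{table1} lists some values.

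\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Factor $c$ & $1+\epsilon$, $\epsilon\to0$ & $2/\sqrt3$ & $\sqrt2$ & $2$ & $c\to\infty$\\
\midrule
Harm $\E U_T(c)$ & $T^{1-(1+o(1))\sqrt{2\epsilon}/\pi}$ & $T^{5/6}$ & $T^{3/4}$ & $T^{2/3}$ & $T^{1/2}$\\
Users needed & $\alpha^{-(1+o(1))\pi/\sqrt{2\epsilon}}$ & $\alpha^{-6}$ & $\alpha^{-4}$ & $\alpha^{-3}$ & $\alpha^{-2}$\\
\bottomrule
\end{tabular}
\caption{Optimal rates, without logarithmic factors. The last row is the number of users needed to protect all groups of share at least $\alpha$ (Corollary \ref{cor:sample}).}\label{table1}
\end{table}

\subsection{The one-user problem}\label{subsec:oneuser}
We first ask what can be measured from a single lifetime.

\begin{lemma}\label{lem:unbiased}
Let $f(z)=\sum_{j\ge0}a_jz^j$ have real coefficients and satisfy $|f(z)|\le M$ for all complex $|z|<1$. Put $w(s)=a_0+\dots+a_s$. If $\Pr(S\ge s)=r^s$ with $0\le r<1$, then $\E\,w(S)=f(r)$ and $\E\,w(S)^2\le M^2$.
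\end{lemma}

Given a target lifetime $\tau$, we want a function of $y=m_k(\theta)/\tau$ that stays bounded for $y\ge1$ and grows quickly as $y$ falls below $1$. It should be nonnegative, so that no group is pushed the wrong way. Since $1/(1-z)$ has positive real part on the unit disc, Lemma \ref{lem:unbiased} applies if the function is bounded on the right half-plane. For a parameter $n\ge9$ we take
\[
\Phi(y)=1+\cosh(\lambda\arccos y),\qquad\lambda=\frac{\ln n}\pi,\qquad\ell=\lceil\ln n\rceil,\qquad b=B\ell^2 .
\]
Up to the additive constant, $\Phi$ is the Chebyshev function of imaginary degree $i\lambda$.

\begin{lemma}\label{lem:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] It is analytic on $\re y>0$, and $|\Phi(y)|\le\sqrt n$ there.
\item[(ii)] $0\le\Phi(y)\le2$ for $y\ge1$, and $0\le\Phi(y)\le3+\ell^2(1-y)\Phi(y)$ for $0<y<1$.
\item[(iii)] If $c>1$ and $n^{\gamma(c)}>e$, then $\Phi(y)\ge n^{\gamma(c)}/(2e)$ for $0<y\le e^{1/\ell^2}/c$.
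\end{enumerate}
\end{lemma}

For $\tau>0$, let $w_\tau$ and $\overline w_\tau$ be the weights that Lemma \ref{lem:unbiased} assigns to the functions $\Phi\big(\frac1{\tau(1-z)}\big)$ and $\Phi\big(\tau(1-z)\big)$. They depend only on $n$ and $\tau$. For a user from $G_k$ served by $\theta$,
\begin{equation}\label{eq:weights}
\E\,w_\tau(S)=\Phi\Big(\frac{m_k(\theta)}\tau\Big),\qquad
\E\,\overline w_\tau(S)=\Phi\Big(\frac\tau{m_k(\theta)}\Big),\qquad
\E\,w_\tau(S)^2,\ \E\,\overline w_\tau(S)^2\le n .
\end{equation}
So $w_\tau$ picks out the groups below the target and $\overline w_\tau$ those above it. The next lemma says that a large expected weight always comes with progress toward any decision that meets the target.

\begin{lemma}\label{lem:progress}
Suppose the improvement condition holds and $m_k(\theta')\ge\tau$. Then for every $\theta$, the number $W=\Phi(m_k(\theta)/\tau)$ satisfies
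\[
W\le3b+\frac bD\,W\,\ip{g_k(\theta)}{\theta-\theta'} .
\]
If instead the condition is two-sided and $m_k(\theta')\le\tau$, the same holds with $W=\Phi(\tau/m_k(\theta))$ and with $-g_k$ in place of $g_k$.
\end{lemma}

The right target $m^*$ is unknown. The algorithm starts from $H$ and lowers the target whenever the accumulated weight suggests that it cannot be met.

\medskip
\noindent\textbf{Algorithm} \texttt{LifeWeight}. Set $n=T$ and $\tau_j=He^{-j/\ell^3}$. Start with any $\theta\in\Theta$, level $j=0$ and counter $A=0$. Repeat the following round.
\begin{enumerate}
\item Deploy $\theta$ for everyone. Follow the first new user, and keep $\theta$ in force until she leaves. Record her $S$ and $g$.
\item Put $w=w_{\tau_j}(S)$. Update $\theta\leftarrow\Proj_\Theta\big(\theta-\frac DT\,w\,g\big)$ and $A\leftarrow A+w$.
\item If $A>15bT$, set $j\leftarrow j+1$ and $A\leftarrow0$.
\end{enumerate}

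\subsection{Participation dynamics}\label{subsec:dynamic}
We describe two families of dynamics to which the results apply.

\medskip
\noindent\textbf{(1) Departure driven by the loss, through unknown functions.} At each visit a user from $G_k$ presents data $z$ drawn from an unknown distribution $P_k$. The loss $L(\theta;z)$ is convex in $\theta$, with subgradients of norm at most $\Lambda$. Write $L_k(\theta)=\E_{P_k}L(\theta;z)$. Independently of $z$, the user returns with probability $r_k(\theta)=\nu_k(L_k(\theta))$. Each $\nu_k$ is unknown and nonincreasing, and $\ln(1-\nu_k)$ is $\kappa$-Lipschitz.\footnote{Since $1-\nu_k\ge1/H$, this holds whenever $\nu_k$ is $(\kappa/H)$-Lipschitz. The constant $\kappa$ need not be small, and $\nu_k$ need not be concave.} This is the form of the dynamics in \cite{hashimoto}, and of both the accuracy-driven and the disparity-driven dynamics in \cite{zhang}. The 0-1 loss is included by letting $\theta$ be a distribution over a finite set of classifiers.

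\medskip
\noindent\textbf{(2) Departure driven by unknown factors.} Let $h_1,\dots,h_d$ be rules that map features $x$ to a finite set of actions $\mathcal A$, and let $\Theta$ be the probability simplex. At a visit with data $z\sim P_k$ and features $x$, action $a$ is taken with probability
\[
\rho_\theta(a\mid x)=(1-\xi)\sum_{j=1}^d\theta_j\mathbf 1(h_j(x)=a)+\frac\xi{|\mathcal A|},
\]
where $\xi\in(0,1)$ is an exploration rate. The user then leaves with probability $q_k(z,a)\in[1/H,1]$. The functions $q_k$ are unknown and otherwise arbitrary. One group may react to rejections, another to false positives, and a third to something the decision maker never records.

\begin{theorem}\label{thm:dynamics}
[Cases satisfying the improvement condition] Dynamics (1) satisfy the condition with $B=\max\{1,\kappa\Lambda D\}$, and it is two-sided if the loss is affine in $\theta$. Dynamics (2) satisfy the two-sided condition with $D=\sqrt2$ and $B=\sqrt{2d}\,|\mathcal A|/\xi$.
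\end{theorem}

In (2), exploration adds at most $\xi$ to each departure probability, so it lowers $m^*$ by a factor of at most $1+\xi H$. With $\xi=1/(H\ell^2)$, the exponent in Theorem \ref{thm:upper} therefore also holds against the optimum without exploration.

\subsection{Impact on long-run representation}
Because $U_T(c)$ is sublinear for every $c>1$, nothing is lost in the limit by not knowing the groups.

\begin{corollary}\label{cor:limit}
Fix an instance satisfying the improvement condition, and run \texttt{LifeWeight} with horizon $T\to\infty$.
\begin{enumerate}
\item[(i)] For every $k$, $\ \frac1T\sum_{t\le T}\big(\beta_km^*-\E N_k(t)\big)_+\to0$.
\item[(ii)] Under dynamics (1) with a common, strictly decreasing $\nu_k=\nu$, and for every $\epsilon>0$, the expected fraction of steps with $\max_kL_k(\theta(t))\ge\min_\theta\max_kL_k(\theta)+\epsilon$ tends to $0$.
\end{enumerate}
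\end{corollary}

Part (ii) concerns the minimax group risk itself, of which DRO minimizes only an upper bound.

Decisions may also affect who arrives, for example through word of mouth. The proof of Theorem \ref{thm:upper} allows the arrival probabilities to depend on the past in any way, if $p_k$ is read as a lower bound on the probability of $G_k$.

\subsection{Finding the proper fair decision without a model of the dynamics}\label{subsec:method}
Following \cite{zhang}, a decision sustains representation if the long-run group sizes $\beta_km_k(\theta)$ are proportional to the arrival rates. For a tolerance $R\ge1$, define
\[
\mathcal C_R=\big\{\theta\in\Theta:\ \max_km_k(\theta)\le R\min_km_k(\theta)\big\}.
\]
This is a multiplicative version of the $\Delta$-fair set of \cite{zhang}, and it need not be convex. Perfect fairness can be stated without mentioning groups or dynamics. For a random new user, $\Pr(S\ge2)-\Pr(S\ge1)^2$ is the variance of $r_k(\theta)$ across groups, a classical property of mixtures (cf.\ \cite{proschan}). Hence $\theta\in\mathcal C_1$ exactly when first-time and second-time visitors return at the same rate.

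We now optimize over $\mathcal C_R$. Let $O$ be a known convex cost, scaled so that its subgradients have norm at most $1/D$. An example is the empirical loss on a sample of first visits. The procedure below follows many users under each decision, so it changes the deployed decision only rarely.

\begin{theorem}\label{thm:batch}
[Globally optimal fair decisions from few deployments] Suppose the improvement condition holds. Let $n\ge9$, $\ell=\lceil\ln n\rceil$ and $\epsilon,\delta\in(0,1]$. There are procedures that deploy
\[
Q=\big(\lfloor\ell^2\ln H\rfloor+1\big)\big(\lfloor\max\{16B^2\ell^4,\epsilon^{-2}\}\rfloor+1\big)
\]
decisions, follow $\lceil8Qn/\delta\rceil$ new users under each, and achieve the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] The first returns $\widehat\theta$ such that, for every $c>1$, the groups that are $c$-underserved by $\widehat\theta$ have total share at most $115B\ell^2n^{-\gamma(c)}$.
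\item[(ii)] If the condition is two-sided and $\mathcal C_R\neq\emptyset$, the second returns $\widehat\theta$ and $\tau$ such that
\[
O(\widehat\theta)\le\min_{\theta\in\mathcal C_R}O(\theta)+\epsilon
\]
and, for every $c>1$, the groups with $m_k(\widehat\theta)\notin(\tau/c,\,cR\tau)$ have total share at most $115B\ell^2n^{-\gamma(c)}$.
\end{enumerate}
\end{theorem}

If all shares are at least $\alpha$ and $115B\ell^2n^{-\gamma(c)}<\alpha$, there are no exceptional groups. The decision in (ii) then lies in $\mathcal C_{c^2R}$. Combining (i) with Theorem \ref{thm:lower} gives the price of missing demographics.

\begin{corollary}\label{cor:sample}
Fix $c>1$. Consider the instances that satisfy the improvement condition with $B,H\le\ln^3(1/\alpha)$ and have all shares at least $\alpha$. Let $n^*(\alpha)$ be the least number of observed users with which some procedure outputs, on each such instance and with probability at least $4/5$, a decision under which no group is $c$-underserved. As $\alpha\to0$,
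\[
n^*(\alpha)=\widetilde\Theta\big(\alpha^{-\pi/\arccos(1/c)}\big),
\]
where $\widetilde\Theta$ hides powers of $\ln(1/\alpha)$ that depend only on $c$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
The departures that cause representation disparity also carry enough information to correct it. Weighting users by their lifetimes attains the max-min optimum, and finds low-cost decisions that sustain representation, without group labels or a model of how users react. We determined the optimal exponent for the first task. The number of users needed is polynomial in $1/\alpha$ for each fixed accuracy, but its degree must grow like $1/\sqrt{c-1}$.

Two questions remain. Our lower bound uses group-specific retention functions, so a better exponent may be possible when all groups share one. Also, the cancellation of signed weights relies on the memoryless retention in \eqref{eq:dynamic}. We have not tested the method on data, and extending it to users whose loyalty changes with tenure would be an important step toward practice.

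\newpage
\begin{center}\textbf{\Large Appendix}\end{center}
\appendix

\section{Notation table}
\begin{center}
\begin{tabular}{l|l}
\hline
Notation & Description\\ \hline
$G_k$, $p_k$, $\beta_k$ & unobserved group, its share of arrivals, its arrival rate\\
$\Theta$, $D$ & set of decisions, bound on its diameter\\
$r_k(\theta)$, $m_k(\theta)$ & retention rate and expected lifetime of $G_k$\\
$m^*$, $\theta^*$, $H$ & max-min lifetime, a decision attaining it, bound on all $m_k$\\
$S$ & number of times a user returns\\
$g$, $g_k(\theta)$, $B$ & vector, its mean, and the constant in the improvement condition\\
$U_T(c)$ & share of arrivals to $c$-underserved groups, summed over $T$ steps\\
$\gamma(c)$ & $\arccos(1/c)/\pi$\\
$\lambda$, $\ell$, $b$ & $(\ln n)/\pi$, $\lceil\ln n\rceil$, $B\ell^2$\\
$\Phi$, $w_\tau$, $\overline w_\tau$ & expected weight, and the lifetime weights for target $\tau$\\
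$\mathcal C_R$ & decisions that sustain representation within a factor $R$\\ \hline
\end{tabular}
\end{center}

\section{Related Work}\label{app:related}
Minimax group fairness can be optimized directly when group labels are available \cite{diana}. Without labels, \cite{hashimoto,martinez} guard against all reweightings of the data points within a given class, and \cite{lahoti} trains an adversary to find high-loss regions of the data. The first approach also guards against sets of points that are not groups, such as the set of all errors. The second needs the groups to be recognizable from the data. Our benchmark is the optimum over the true groups, which may even have identical data distributions.

Retention is a form of performativity \cite{perdomo}. No-regret learning reaches performatively stable mixtures under arbitrary responses \cite{farina}, but stable solutions can be unfair \cite{jin}. The mechanisms of \cite{jin}, one of which needs no demographics, reach stable points of modified objectives under curvature and sensitivity assumptions. We instead compare with the global optimum. Departing bandits \cite{benporat} have unobserved user types and decision-dependent lifetimes, like our dynamics (2). Their objective is the average return, for which $\widetilde O(\sqrt T)$ regret is obtained with one type, or with two types and two actions.

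It is classical that a mixture of geometric laws determines its mixing distribution; see \cite{roueff} for estimation rates. Our algorithms do not estimate that distribution. The idea of analyzing linear estimators through bounded analytic functions, and of obtaining lower bounds from the dual problem, comes from \cite{moitra,psw,pw}. Brown and Grabovsky \cite{brown} showed that completely monotone functions that agree to relative accuracy $\epsilon$ on $[0,1]$ can differ by $\epsilon^{(2/\pi)\arcsin(1/c)+o(1)}$ at $c>1$. Their exponent equals $1-2\gamma(c)$ and arises from the same slit half-plane as ours.

We also use online gradient descent \cite{zinkevich}, the switching subgradient method \cite{polyak} and score-function gradients \cite{williams}. Perceptron-type progress under an unknown monotone link appears in \cite{kalai}. To our knowledge, weighting by lifetimes to obtain fairness for unobserved groups, and the resulting upper and lower bounds, are new.

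\section{Proof of Lemmas \ref{lem:unbiased}, \ref{lem:phi} and \ref{lem:progress}}
\subsection{Proof of Lemma \ref{lem:unbiased}}
In the unit disc, $\sum_sw(s)z^s=f(z)/(1-z)$ with absolute convergence. Since $\Pr(S=s)=(1-r)r^s$, this gives $\E w(S)=f(r)$. Applying Parseval's identity twice on the circle $z=\sqrt r\,e^{it}$,
\[
\sum_sw(s)^2r^s=\frac1{2\pi}\int_0^{2\pi}\frac{|f(z)|^2}{|1-z|^2}\,dt\le\frac{M^2}{2\pi}\int_0^{2\pi}\frac{dt}{|1-z|^2}=M^2\sum_sr^s .
\]
Multiplying by $1-r$ gives $\E w(S)^2\le M^2$.

\subsection{Proof of Lemma \ref{lem:phi}}
(i) The cosine takes every complex value, and $\re\cos(u+iv)=\cos u\cosh v$. So it maps the strip $|\re\varphi|<\pi/2$ onto the half-plane $\re y>0$. Two points of the strip have the same image only if they are equal or opposite. As $\cosh(\lambda\varphi)$ is even, $\Phi(\cos\varphi)=1+\cosh(\lambda\varphi)$ defines a function on the half-plane. It satisfies
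\[
|\Phi|\le1+\cosh(\lambda\pi/2)=1+\tfrac12(\sqrt n+1/\sqrt n)\le\sqrt n,
\]
because $n\ge9$. It is analytic at $y\ne1$, where the cosine has a local inverse. The singularity at $y=1$ is removable because $\Phi$ is bounded.

For the other parts, note that for $0\le\varphi\le\varphi'\le\pi/2$ we have $\cos\varphi-\cos\varphi'\ge2\sin^2\frac{\varphi'-\varphi}2\ge2(\varphi'-\varphi)^2/\pi^2$. Hence
\begin{equation}\label{eq:holder}
|\arccos y-\arccos y'|\le\pi\sqrt{|y-y'|/2}\qquad\text{for }y,y'\in[0,1].
\end{equation}

(ii) For $y=\cosh v\ge1$ we have $\Phi(y)=1+\cos(\lambda v)\in[0,2]$. For $0<y<1$, $\Phi(y)$ is positive, and the upper bound is immediate if $1-y\ge\ell^{-2}$. Otherwise \eqref{eq:holder} gives $\lambda\arccos y\le1/\sqrt2$, so $\Phi(y)\le3$.

(iii) Let $y_0=\min\{1,e^{1/\ell^2}/c\}$. Then $0\le y_0-1/c\le2/\ell^2$, so $\arccos y_0\ge\arccos(1/c)-\pi/\ell$ by \eqref{eq:holder}. Therefore $e^{\lambda\arccos y_0}\ge n^{\gamma(c)}/e>1$. In particular $y_0\neq1$, so $y_0=e^{1/\ell^2}/c$. For $0<y\le y_0$ we get $\Phi(y)\ge\frac12e^{\lambda\arccos y_0}\ge n^{\gamma(c)}/(2e)$.

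\subsection{Proof of Lemma \ref{lem:progress}}
Put $y=m_k(\theta)/\tau$. If $y\ge1$, then $0\le W\le2$ and the inner product is at least $-D$. The right side is then at least $b\ge9$, which exceeds $W$. If $y<1$, then $m_k(\theta)<\tau\le m_k(\theta')$, and \eqref{eq:improve} gives $\frac bD\ip{g_k(\theta)}{\theta-\theta'}\ge\ell^2(1-y)$. The claim follows from Lemma \ref{lem:phi}(ii). The second statement has the same proof, with $y=\tau/m_k(\theta)$ and \eqref{eq:improve2}.

\section{Proof of Theorem \ref{thm:upper}}
Since $U_T(c)\le T$, we may assume $T^{\gamma(c)}>e$. Run the algorithm for $T$ rounds, which cover at least $T$ time steps. In round $i$, let $\theta_i$ be the decision, $j(i)$ the level, $k_i$ the group of the followed user, and $w_i$, $g^{(i)}$ her weight and vector. Let $\mathcal F_i$ be generated by $k_i$ and the history before round $i$. Put $W_i=\Phi(m_{k_i}(\theta_i)/\tau_{j(i)})\ge0$. By \eqref{eq:weights} and the independence in the improvement condition,
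\begin{equation}\label{eq:moments}
\E[w_i\mid\mathcal F_i]=W_i,\qquad\E[w_i^2\mid\mathcal F_i]\le T,\qquad\E[w_ig^{(i)}\mid\mathcal F_i]=W_i\,g_{k_i}(\theta_i).
\end{equation}
Let $I_j=\{i\le T:j(i)=j\}$. This is an interval, possibly empty, and the event $\{i\in I_j\}$ belongs to $\mathcal F_i$.

\medskip
\noindent\textbf{Step 1: each level collects little weight.} The counter is at most $15bT$ before the last round of $I_j$. So $\sum_{i\in I_j}w_i\le15bT+\max_i|w_i|$. Also $\E\max_i|w_i|\le(\sum_i\E w_i^2)^{1/2}\le T$. By \eqref{eq:moments},
\begin{equation}\label{eq:level}
\E\sum_{i\in I_j}W_i=\E\sum_{i\in I_j}w_i\le16bT\qquad\text{for every }j.
\end{equation}

\noindent\textbf{Step 2: a feasible level is rarely abandoned.} Let $\tau_j\le m^*$. In this step we condition on level $j$ being reached and on the history up to that moment. Projection does not increase the distance to $\theta^*$, so
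\[
\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-\frac{2D}Tw_i\ip{g^{(i)}}{\theta_i-\theta^*}+\frac{D^2}{T^2}w_i^2 .
\]
Summing over $I_j$ and using \eqref{eq:moments},
\[
\E\sum_{i\in I_j}W_i\ip{g_{k_i}(\theta_i)}{\theta_i-\theta^*}\le\frac T{2D}\Big(D^2+\frac{D^2}{T^2}\cdot T\cdot T\Big)=DT .
\]
Every group has $m_k(\theta^*)\ge\tau_j$, so Lemma \ref{lem:progress} gives $\E\sum_{I_j}W_i\le3bT+bT=4bT$. The terms $\mathbf 1(i\in I_j)(w_i-W_i)$ are martingale differences of variance at most $T$, so $\E|\sum_{I_j}(w_i-W_i)|\le T$. Hence $\E(\sum_{I_j}w_i)_+\le5bT$. The algorithm moves to level $j+1$ only if $\sum_{I_j}w_i>15bT$. By Markov's inequality this has probability at most $1/3$.

\medskip
\noindent\textbf{Step 3: few followed users are underserved.} Let $j_0=\lceil\ell^3\ln(H/m^*)\rceil$ and $j_1=j_0+\ell-1$. The $\ell$ levels $j_0,\dots,j_1$ have $\tau_j\le m^*$. By Step 2, the algorithm goes beyond $j_1$ with probability at most $3^{-\ell}\le1/T$.

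Every level $j\le j_1$ has $\tau_j\ge m^*e^{-1/\ell^2}$, and there are at most $\ell^3(1+\ln H)$ such levels. If $j(i)\le j_1$ and $m_{k_i}(\theta_i)\le m^*/c$, then $W_i\ge T^{\gamma(c)}/(2e)$ by Lemma \ref{lem:phi}(iii). Let $X$ be the number of rounds with $m_{k_i}(\theta_i)\le m^*/c$. By \eqref{eq:level},
\[
\E X\le1+2e\,T^{-\gamma(c)}\cdot16bT\cdot\ell^3(1+\ln H)\le90B(1+\ln H)\ell^5\,T^{1-\gamma(c)} .
\]

\noindent\textbf{Step 4: from rounds to time steps.} Let $u_i=\sum_kp_k\mathbf 1(m_k(\theta_i)\le m^*/c)$. Given the history before round $i$, the round has expected length at most $H$, and the followed user is $c$-underserved with probability at least $u_i$. Therefore $\E U_T(c)\le H\,\E\sum_iu_i\le H\,\E X$. This proves the theorem. The arrival probabilities were used only in this step, and only through the lower bounds $p_k$.

\section{Proof of Theorem \ref{thm:lower}}
We build two mixtures of geometric lifetimes that are almost indistinguishable, although only one contains a short-lived group. We then hide that group in one of $J$ classes. Note that $J>c'+3$, so $J\ge5$. Put
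\[
\eta=(32nJ^3)^{-1/2},\qquad u=\eta^{2\gamma(c')},\qquad I=\Big[\frac{J-1}{J+1},1\Big],\qquad x_0=\frac{J-c'}{J+c'}\in(0,\min I).
\]

\subsection{Two mixtures}
\begin{lemma}\label{lem:signed}
There is a signed measure $\sigma$ on $I$, of total variation at most $1$, such that $|ux_0^s-\int x^s\,d\sigma(x)|\le\eta$ for all integers $s\ge0$.
\end{lemma}
\begin{proof}
Let $\varphi_0=\arccos(1/c')$ and consider the strip $0\le\re\varphi\le\pi/2$. By the Poisson formula for a strip \cite{widder}, there is a probability measure $P$ on its two boundary lines such that $F(\varphi_0)=\int F\,dP$ for every $F$ that is bounded and continuous on the strip and analytic inside it.

Define $\omega>0$ by $e^{-\omega\pi/2}=\eta$, and take
\[
F(\varphi)=e^{-\omega\varphi}x(\varphi)^s,\qquad x(\varphi)=\frac{J\cos\varphi-1}{J\cos\varphi+1}.
\]
On the strip $\re\cos\varphi\ge0$, so $|x(\varphi)|\le1$ and the formula applies. We have $F(\varphi_0)=ux_0^s$. On the line $\re\varphi=\pi/2$ we have $|F|\le\eta$. On the line $\varphi=iv$ we have $x(iv)\in I$ and $\re F(iv)=\cos(\omega v)x(iv)^s$. Let $\sigma$ be the image under $x$ of the measure $\cos(\omega v)\,dP$ on this second line. Taking real parts in the formula proves the lemma.
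\end{proof}

Put $\varrho=1-J^{-2}$ and $h=\lceil J^2\ln(32nJ^3)\rceil$, so that $\varrho^h\le\eta^2$. By Carath\'eodory's theorem, the positive and negative parts of $\sigma$ can be replaced by positive measures $\sigma_+,\sigma_-$ on $I$, with at most $h+1$ atoms each, that have the same moments of orders $0,\dots,h$. Let $\upsilon$ be the uniform distribution on the set consisting of these atoms and the point $1$. Writing $\delta_x$ for a unit mass at $x$, define
\[
\mu_0=\tfrac18(\sigma_++\upsilon)+t_0\delta_1,\qquad\mu_1=\tfrac18(\sigma_-+u\delta_{x_0}+\upsilon)+t_1\delta_1,
\]
where $t_0,t_1\ge1/2$ make the total masses equal to $1$. Let $Q_i(s)=\int(\varrho x)^s(1-\varrho x)\,d\mu_i(x)$ for $i=0,1$ and $s\ge0$. These are two mixtures of geometric laws.

\begin{lemma}\label{lem:chi}
$\mathrm{KL}(Q_1\|Q_0)\le4\eta^2J^4$.
\end{lemma}
\begin{proof}
Let $e_s=ux_0^s-\int x^sd\sigma$ and $\Delta_s=\int x^sd(\mu_1-\mu_0)$. For $s\le h$ we have $\Delta_s=(e_s-e_0)/8$, so $|\Delta_s|\le\eta/4$. Hence for $s<h$,
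\[
|Q_1(s)-Q_0(s)|=|\varrho^s\Delta_s-\varrho^{s+1}\Delta_{s+1}|\le\eta\varrho^s .
\]
For all $s$, both $Q_i(s)$ lie in $[0,\varrho^s]$, and the atom at $1$ gives $Q_0(s)\ge(1-\varrho)\varrho^s/2$. Bounding the KL divergence by the $\chi^2$ divergence,
\[
\mathrm{KL}(Q_1\|Q_0)\le\frac2{1-\varrho}\Big(\eta^2\sum_{s<h}\varrho^s+\sum_{s\ge h}\varrho^s\Big)\le\frac{2(\eta^2+\varrho^h)}{(1-\varrho)^2}\le4\eta^2J^4.\qedhere
\]
\end{proof}

\subsection{The instances}
A group is a pair $(y,x)$, where $y\in\{1,\dots,J\}$ is a class and $x\in[0,1]$. The data of a visit is $y$. The decision $\theta$ is a randomized guess of the class, with expected 0-1 loss $L(\theta;y)=1-\theta_y$. The departure probability is
\begin{equation}\label{eq:hard}
1-r_{(y,x)}(\theta)=(1-\varrho x)\Big(\frac1{c'}+\Big(1-\frac1{c'}\Big)(1-\theta_y)\Big).
\end{equation}
These are dynamics (1) with $\Lambda=1$, $\kappa=c'$ and $D=\sqrt2$. So $B=\sqrt2c'$ by Theorem \ref{thm:dynamics}, and all expected lifetimes are at most $H=c'J^2$.

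In instance $\mathcal I_j$, $1\le j\le J$, the class $y$ is uniform. Given $y$, the parameter $x$ has law $\mu_1$ if $y=j$ and law $\mu_0$ otherwise. In the reference instance $\mathcal I_0$, it has law $\mu_0$ for all $y$. In $\mathcal I_j$ the group $(j,x_0)$ has share $u/(8J)$, which is the share stated in the theorem. Every other group has share at least $1/(8J(2h+3))\ge1/(17J^3\ln(32nJ^3))$.

We claim that in $\mathcal I_j$ the group $(j,x_0)$ is $c$-underserved whenever $\theta_j\le2/J$. We have $1-\varrho x\le J^{-2}+2/J$ for $x\in I$, and
\[
\frac{2c'}{J+c'}\le1-\varrho x_0\le J^{-2}+\frac{2c'}J .
\]
So under the decision with $\theta_j=1$, every group leaves with probability at most $J^{-2}+2/J$. This gives $1/m^*\le\frac2J(1+\frac1{2J})$. If $\theta_j\le2/J$, the second factor in \eqref{eq:hard} is at least $1-2/J$ for class $j$. Hence
\[
\frac{m^*}{m_{(j,x_0)}(\theta)}\ge\frac{c'(1-2/J)}{(1+\frac1{2J})(1+\frac{c'}J)}\ge c'\Big(1-\frac{c'+3}J\Big)\ge c,
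\]
where the last step is the assumption on $J$.

\subsection{Proof of the main statement}
Give each user a number $Z$ with $\Pr(Z=s\mid y,x)=(\varrho x)^s(1-\varrho x)$. Her whole interaction can be simulated from $(y,Z)$. Mark each of her visits independently, with probability equal to the second factor in \eqref{eq:hard}, and let her leave at the $(Z+1)$-st marked visit. By memorylessness this reproduces \eqref{eq:hard}, however the decisions are chosen. Thus $\widehat\theta$ is a randomized function of $n$ independent pairs $(y,Z)$, and this function is the same in all instances.

By Lemma \ref{lem:chi}, the KL divergence between the laws of these $n$ pairs under $\mathcal I_j$ and under $\mathcal I_0$ is
\[
\frac nJ\,\mathrm{KL}(Q_1\|Q_0)\le4n\eta^2J^3=\frac18 .
\]
By Pinsker's inequality their total variation distance is at most $1/4$. Under $\mathcal I_0$, some $j$ has $\E\widehat\theta_j\le1/J$, and therefore $\Pr(\widehat\theta_j\le2/J)\ge1/2$. Under $\mathcal I_j$ this probability is at least $1/4$. Together with the claim above, this proves the first statement.

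For the last statement, take $n=T$ and let $\widehat\theta=\theta(t)$ for a uniformly random $t\le T$. Using $\gamma(c')\le1/2$ and $J\ge5$,
\[
\E U_T(c)\ge\frac T4\cdot\frac{(32TJ^3)^{-\gamma(c')}}{8J}\ge\frac{T^{1-\gamma(c')}}{100J^3}.
\]

\section{Proof of Theorem \ref{thm:dynamics}}
\textbf{Dynamics (1).} Let $\Lambda g$ be a subgradient of $L(\cdot\,;z)$ at $\theta$, where $z$ is the data of the first visit. Given $k$ and $\theta$, it is independent of $S$. If $m_k(\theta)<m_k(\theta')$, then $L_k(\theta)>L_k(\theta')$ because $\nu_k$ is nonincreasing. By convexity and the Lipschitz assumption,
\[
\kappa\Lambda\ip{g_k(\theta)}{\theta-\theta'}\ge\kappa\big(L_k(\theta)-L_k(\theta')\big)\ge\ln\frac{m_k(\theta')}{m_k(\theta)}\ge1-\frac{m_k(\theta)}{m_k(\theta')}>0 .
\]
Since $B/D\ge\kappa\Lambda$, this is \eqref{eq:improve}. If the loss is affine, we use its gradient. Then $g_k$ does not depend on $\theta$, and \eqref{eq:improve2} follows by exchanging $\theta$ and $\theta'$.

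\medskip
\noindent\textbf{Dynamics (2).} Let $(z,a)$ be the data and the action at the \emph{last} visit. Visits are independent and identically distributed given $k$ and $\theta$. So $(z,a)$ is independent of $S$ and has law $m_k(\theta)\,q_k(z,a)\,\rho_\theta(a\mid x)\,P_k(dz)$. Let $\psi=\nabla_\theta\ln\rho_\theta(a\mid x)$. Its coordinates lie in $[0,|\mathcal A|/\xi]$, so $g=(D/B)\psi$ has norm at most $1$. As $\rho_\theta$ is affine in $\theta$, we have $\ip\psi{\theta-\theta'}=1-\rho_{\theta'}(a\mid x)/\rho_\theta(a\mid x)$. Taking expectations,
\[
\frac BD\ip{g_k(\theta)}{\theta-\theta'}=1-m_k(\theta)\,\E_{z\sim P_k}\sum_aq_k(z,a)\rho_{\theta'}(a\mid x)=1-\frac{m_k(\theta)}{m_k(\theta')}
\]
for all $\theta,\theta'$. This gives \eqref{eq:improve}. It also gives \eqref{eq:improve2}, because $t-1\ge1-1/t$ for $t>0$.

\section{Proof of Corollary \ref{cor:limit}}
(i) If $m^*=1$, the claim follows from $\E N_k(t)\ge\beta_k$. Otherwise fix $c\in(1,m^*)$. Put $\tau=m^*/c$, let $E_t$ be the event $m_k(\theta(t))\le\tau$, and let $d_t=(\beta_k\tau-\E N_k(t))_+$. Outside $E_t$ we have $r_k(\theta(t))>1-1/\tau$, so \eqref{eq:dynamic} gives
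\[
d_{t+1}\le(1-1/\tau)\,d_t+\E[N_k(t)\mathbf 1_{E_t}] .
\]
The count $N_k(t)$ is stochastically dominated by the total population of a system in which every user returns with probability $1-1/H$. That population is a sum of independent indicators with mean at most $\beta H$. Hence $\E N_k(t)^2\le2(\beta H)^2$. Summing the recursion and applying the Cauchy--Schwarz inequality,
\[
\sum_{t\le T}d_t\le\tau\Big(\beta_k\tau+\beta H\sqrt{2T\,\E U_T(c)/p_k}\Big).
\]
This is $o(T)$ by Theorem \ref{thm:upper}. So the upper limit of the average in (i) is at most $\beta_km^*(1-1/c)$. Now let $c\to1$.

(ii) Let $L^*=\min_\theta\max_kL_k(\theta)$, so that $m^*=1/(1-\nu(L^*))$. A group with $L_k(\theta)\ge L^*+\epsilon$ is $c$-underserved for $c=(1-\nu(L^*+\epsilon))/(1-\nu(L^*))>1$. The expected number of steps at which such a group exists is at most $\E U_T(c)/\min_kp_k=o(T)$.

\section{Proof of Theorem \ref{thm:batch} and Corollary \ref{cor:sample}}
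\subsection{Proof of Theorem \ref{thm:batch}(ii)}
\textbf{The procedure.} In this proof, let $\tau_j=e^{j/\ell^2}$ and $\zeta=\min\{\epsilon,1/(4b)\}$. For each level $j=0,\dots,\lfloor\ell^2\ln H\rfloor$, start from any $\theta\in\Theta$ and perform $\lfloor\zeta^{-2}\rfloor+1$ iterations. This makes $Q$ iterations in all.

In one iteration, deploy $\theta$ until $\lceil8Qn/\delta\rceil$ consecutive new users have arrived and left. Over these users, compute
\[
\widehat V=\text{average of }w_{\tau_j}(S)+\overline w_{R\tau_{j+1}}(S),\qquad
\widehat v=\text{average of }\big(w_{\tau_j}(S)-\overline w_{R\tau_{j+1}}(S)\big)\,g .
\]
If $\widehat V>20b$, let $\mathbf u=\widehat v/\|\widehat v\|$. Otherwise \emph{accept} $\theta$ at level $j$, and let $\mathbf u$ be a subgradient of $O$ at $\theta$ scaled to unit length. In both cases $\mathbf u=0$ if the vector to be scaled is zero. Then update $\theta\leftarrow\Proj_\Theta(\theta-\zeta D\mathbf u)$. At the end, return an accepted decision $\widehat\theta$ of least cost, together with the value $\tau=\tau_j$ at which it was accepted.

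\medskip
\noindent\textbf{Accuracy of the estimates.} Put $W_k=\Phi(m_k(\theta)/\tau_j)$ and $\overline W_k=\Phi(R\tau_{j+1}/m_k(\theta))$. Given the past, $\widehat V$ and $\widehat v$ have means
\[
V=\sum_kp_k(W_k+\overline W_k),\qquad v=\sum_kp_k(W_k-\overline W_k)\,g_k(\theta),
\]
and $\|v\|\le V$. By \eqref{eq:weights}, each averaged term has second moment at most $4n$. So both mean squared errors are at most $\delta/(2Q)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|\widehat V-V|\le1$ and $\|\widehat v-v\|\le1$ in every iteration. We assume this from now on.

\medskip
\noindent\textbf{Accepted decisions are nearly fair.} An accepted $\theta$ has $V\le21b$. Fix $c>1$. The claimed bound on the share is trivial unless $n^{\gamma(c)}>e$. In that case Lemma \ref{lem:phi}(iii) gives $W_k+\overline W_k\ge n^{\gamma(c)}/(2e)$ whenever $m_k(\theta)\notin(\tau_j/c,cR\tau_j)$. All terms of $V$ are nonnegative, so these groups have total share at most $42e\,b\,n^{-\gamma(c)}\le115B\ell^2n^{-\gamma(c)}$.

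\medskip
\noindent\textbf{A decision of low cost is accepted.} Let $\theta^\circ$ minimize $O$ over $\mathcal C_R$, and consider the level $j$ with $\tau_j\le\min_km_k(\theta^\circ)<\tau_{j+1}$. Then $\tau_j\le m_k(\theta^\circ)\le R\tau_{j+1}$ for all $k$. Adding the two parts of Lemma \ref{lem:progress} and averaging over groups,
\[
V\le6b+\frac bD\ip v{\theta-\theta^\circ}.
\]
If $\widehat V>20b$, it follows that
\[
\ip{\widehat v}{\theta-\theta^\circ}\ge\frac Db\big(\widehat V-1-7b\big)\ge\frac{D\widehat V}{2b},\qquad\|\widehat v\|\le\widehat V+2\le2\widehat V .
\]
Hence $\ip{\mathbf u}{\theta-\theta^\circ}\ge D/(4b)\ge\zeta D$. If $\theta$ is accepted and $O(\theta)>O(\theta^\circ)+\epsilon$, then convexity gives $\ip{\mathbf u}{\theta-\theta^\circ}\ge\epsilon D\ge\zeta D$. In both cases the update lowers $\|\theta-\theta^\circ\|^2$ by at least $\zeta^2D^2$. This cannot happen in all $\lfloor\zeta^{-2}\rfloor+1$ iterations. So some decision accepted at level $j$ has cost at most $O(\theta^\circ)+\epsilon$, which proves (ii).

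\subsection{Proof of Theorem \ref{thm:batch}(i)}
Run the same procedure with $O=0$ and with $\overline w$ replaced by $0$. Return a decision accepted at the highest level at which any decision is accepted. Apply the preceding argument with $\theta^\circ=\theta^*$ and $j=\lfloor\ell^2\ln m^*\rfloor$. It now needs only the first part of Lemma \ref{lem:progress}, and it shows that some decision is accepted at level $j$. The returned decision therefore has $V\le21b$ for a target $\tau\ge m^*e^{-1/\ell^2}$. Each $c$-underserved group has $m_k(\widehat\theta)/\tau\le e^{1/\ell^2}/c$. The bound on their share follows from Lemma \ref{lem:phi}(iii) as before.

\subsection{Proof of Corollary \ref{cor:sample}}
For the upper bound, apply Theorem \ref{thm:batch}(i) with $B=H=\ln^3(1/\alpha)$, $\epsilon=1$, $\delta=1/5$ and $n=(\alpha^{-1}\ln^6(1/\alpha))^{1/\gamma(c)}$. Then $\ell=O(\ln(1/\alpha))$, so $115B\ell^2n^{-\gamma(c)}<\alpha$ for small $\alpha$. With probability at least $4/5$, no group is $c$-underserved. The number of observed users is $O(Q^2n)$, and $Q$ is bounded by a power of $\ln(1/\alpha)$.

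For the lower bound, take
\[
J=\lceil\ln(1/\alpha)\rceil,\qquad c'=c+\frac{(c+1)(c+4)}J,\qquad n=\Big\lfloor\frac{(8J\alpha)^{-1/\gamma(c')}}{32J^3}\Big\rfloor .
\]
For small $\alpha$ we have $n\ge1$ and $c'\le c+1$, so Theorem \ref{thm:lower} applies. Its instance has $B,H\le\ln^3(1/\alpha)$. The distinguished group has share at least $\alpha$ by the choice of $n$, and every other group has share $\Omega(J^{-4})$, which exceeds $\alpha$. Any procedure that observes at most $n$ users fails on such an instance with probability at least $1/4$. Hence $n^*(\alpha)>n$. Finally, $1/\gamma(c')=1/\gamma(c)-O(1/J)$, so $\alpha^{-1/\gamma(c')}$ is within a constant factor of $\alpha^{-1/\gamma(c)}$. This completes the proof.

\end{document}
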